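\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}_{p,d}(\gamma)}
\newcommand{\C}{\mathcal{C}_{p,d}(\gamma,s,\tau)}
\newcommand{\tr}{\operatorname{tr}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lowerthm}{Theorem}
\renewcommand{\thelowerthm}{1\alph{lowerthm}}
\begin{document}

\title{Matching Bounds on the Two Sample Sizes for Sparse Structural Change Detection in Dense Gaussian Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two datasets are drawn from Gaussian Markov random fields on $p$ nodes, with degree at most $d$ and normalised edge strengths at least $\gamma$. One must decide whether the fields are identical or have different graphs. Gangrade, Nazer and Saligrama showed that each dataset needs $\Omega(\gamma^{-2}\log p)$ samples. We determine how far this can be improved when a change affects at most $s$ entries of the precision matrix, and each diagonal entry by a factor of at most $1+\tau$. Let $n_-\le n_+$ be the sample sizes and $g=\max(\gamma-\tau,0)$. For $\gamma\le1/100$, $d\ge p^{\Omega(1)}$, $s\le d^{1/3}$ and large $p$, reliable detection is possible if and only if, up to constant factors,
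\[
n_-\gtrsim\Big(\frac1{\gamma^2}+\frac s\gamma\Big)\log p
\qquad\text{or}\qquad
\Big(n_-\gtrsim\frac{\log p}{g^2}\ \text{ and }\ n_+\gtrsim\frac{s\log p}{g}\Big).
\]
So when only edge weights change, the known bound is optimal for the smaller dataset, while the larger one needs $\Omega(\gamma^{-1}s\log p)$ samples. No reduction to goodness-of-fit testing can reveal this cost. The smaller dataset can avoid a dependence on $s$ exactly when $\tau<\gamma$. Our detector is not computationally efficient, but it needs no bound on the degree or the condition number, and no incoherence condition.
\end{abstract}

\section{Introduction}

The zeros of the precision matrix of a Gaussian vector describe its conditional independences, and so define its Markov network. In structural change detection one has samples from two such distributions, and asks whether their networks differ. Often the networks are dense and the change is sparse. Often, too, the datasets are of unequal size, as when a large reference cohort is compared with a small treated group. Two questions then arise. Does the cost of detection depend on the size of the change alone? And how much of that cost can be borne by the larger dataset?

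Gangrade, Nazer and Saligrama \cite{GNS17} gave lower bounds for this problem. For Ising models they showed that a change in one edge can need exponentially many samples in the degree $d$, contradicting the ``folk theorem'' that sparse changes are cheap to detect. For Gaussian models with edge strengths at least $\gamma$ they proved $\min(n_1,n_2)=\Omega(\gamma^{-2}\log p)$, which involves neither the degree nor the size of the change. They noted that more richly connected ensembles give essentially the same bound, and suggested that the Gaussian problem may be uniformly hard. Their proofs reveal the law of the larger dataset to the detector, and analyse the goodness-of-fit test that remains.

In this paper we find, up to constants, the pairs $(n_1,n_2)$ for which an $s$-sparse structural change can be told apart from no change, in dense models with small $\gamma$. Corollary~\ref{cor} gives the precise ranges. The answer depends on how far the diagonal of the precision matrix may move.
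\begin{itemize}
\item If the diagonal is fixed, as in the ensemble of \cite{GNS17}, then $O(\gamma^{-2}\log p)$ samples suffice in the smaller dataset for all $s$ and $d$. But the larger dataset needs order $\gamma^{-1}s\log p$ samples, even if the graphs differ in only one edge.
\item If diagonal entries may change by a factor $1+\gamma$, then both datasets need order $\gamma^{-1}s\log p$ samples.
\item For factors between these, the feasible region is a union of two quadrants, and neither need contain the other.
\end{itemize}

\subsection{Comparison to Prior Work}

The sequel \cite{GNS20} to \cite{GNS17} treats changes of general size, for Ising models only. Procedures that apply to Gaussian models include direct estimators of the difference \cite{ZCL14,Liu17} and entrywise tests \cite{XCC15,KLK21}. Their guarantees rest on further conditions, such as incoherence, bounded spectra, or sparsity of the individual networks or of an inverse Hessian. Minimax rates for estimating the difference, again under regularity conditions, appear in \cite{ZMK24}. Unequal sample sizes are known to matter in testing discrete distributions \cite{BV15}, but we know of no earlier necessary condition that separates the two sample sizes in the present problem. Without a bound on the condition number, one can learn both graphs from $O(d\gamma^{-2}\log p)$ samples each \cite{MVL20}.

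We borrow several ideas. Ren, Sun, Zhang and Zhou \cite{RSZZ15} showed that an entry of a precision matrix with $k$-sparse rows cannot be estimated to accuracy better than $k\log p/n$, by hiding many small entries at random positions. This device is the source of our term $s/\gamma$. The new step is to divide the hidden entries between the two models according to the positive and negative parts of a $2\times2$ block of the change. This produces the second quadrant and the threshold at $1+\gamma$. Hidden cliques were used for structure learning by Wang, Wainwright and Ramchandran \cite{WWR10}. The second moment method and the lifting by disjoint copies are as in \cite{GNS17}.

Our detector approximately solves $\Sigma v=e_i$, as debiasing methods do \cite{JM14}. Here the solution may be dense and $\Sigma$ arbitrarily ill-conditioned. We handle this with an online algorithm built on the $q$-norm potential of \cite{GLS01,Gen03}.

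\medskip\noindent\emph{Organisation:} The problem is set up in \S\ref{sec:def}. Results are in \S\ref{sec:res} and proofs in \S\ref{sec:pf}, with the analysis of the online algorithm in the appendix.

\medskip\noindent\emph{Notation:} $c$ and $C$ are positive absolute constants whose values may vary. Logarithms are natural. We write $|v|$ for the Euclidean norm, $\|v\|_\Sigma^2=v^\top\Sigma v$, and $\|M\|$ for the operator norm. The coordinate vectors are $e_i$, the indicator vector of $K$ is $\mathbf 1_K$, and $\R^S$ is the space of vectors supported on $S$. We set $n_-=\min(n_1,n_2)$ and $n_+=\max(n_1,n_2)$.

\section{Definitions and Problem Statement}\label{sec:def}

\subsection{Gaussian Markov Random Fields}

We identify $N(0,A^{-1})$ with its precision matrix $A\succ0$. Its graph $G(A)$ has the edge $(i,j)$, $i\ne j$, when $A_{ij}\neq0$. The \emph{strength} of that edge is $|A_{ij}|/\sqrt{A_{ii}A_{jj}}$. For $1\le d\le p-1$ and $0<\gamma<1$, the class $\N$ consists of the $p\times p$ precision matrices whose graphs have degree at most $d$ and whose edges all have strength at least $\gamma$. This is the class of \cite{GNS17}.

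\subsection{The Sparse Change Detection Problem}

For an integer $s\ge1$ and $\tau\in[0,\infty]$, let $\C$ be the set of pairs $A,B\in\N$ such that
\begin{enumerate}
\item $G(A)\ne G(B)$;
\item $A$ and $B$ differ in at most $s$ entries on or above the diagonal;
\item $(1+\tau)^{-1}\le B_{ii}/A_{ii}\le1+\tau$ for every $i$.
\end{enumerate}
Since $1/A_{ii}$ is the variance of $X_i$ given the other coordinates, $\tau$ bounds the change in these conditional variances. When $\tau=0$ only edge weights change, and when $\tau=\infty$ the third condition is void. Throughout,
\[ g:=\max(\gamma-\tau,0), \]
and a condition on the sample sizes with $g$ in a denominator is false when $g=0$.

Let $\mathbb P_{A,B}$ be the law of $n_1$ samples from $A$ and $n_2$ samples from $B$, all independent. A detector is a $\{0,1\}$-valued function $\phi$ of these samples, and may depend on $p,d,\gamma,s,\tau$. Its risk is
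\[
\sup_{A\in\N}\mathbb P_{A,A}(\phi=1)\;+\sup_{(A,B)\in\C}\mathbb P_{A,B}(\phi=0).
\]
Detection is \emph{$\delta$-reliable} if some detector has risk below $\delta$.

The problem of \cite{GNS17} has more alternatives. It also has more nulls, since it treats every pair with $G(A)=G(B)$ as unchanged. Our necessary conditions therefore hold for that problem too. Our sufficient conditions are for the null $A=B$. The remark in \S\ref{sec:hidden} shows that with the larger null no bound free of $d$ is possible, even for $s=1$.

\section{Theorem Statements and Nature of Results}\label{sec:res}

\subsection{Necessary Conditions}

Theorem 2 of \cite{GNS17} states that, for $\gamma\le0.39$, $\delta$-reliable detection requires
\begin{equation}\label{eq:gns}
n_->\frac1{2\gamma^2}\log\big(1+(1-\delta)^2p\big).
\end{equation}
It is proved by testing $I$ against $I$ with one edge added, so it applies here for every $s$ and $\tau$.

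In the next three theorems $\gamma\le1/100$, $\tau\in[0,\infty]$ and $\delta\in(0,1)$. ``Large'' means larger than a number depending only on $\delta$.

\begin{lowerthm}\label{thm:dense}
Let $d$ be large and $s\le d^{1/3}$. Then $\delta$-reliable detection requires
\[
n_-\ge c\,\frac{s\log d}{\gamma}
\qquad\text{or}\qquad
\Big(n_-\ge c\,\frac{\log d}{g^2}\ \text{ and }\ n_+\ge c\,\frac{s\log d}{g}\Big).
\]
\end{lowerthm}

\begin{lowerthm}\label{thm:sparse}
Let $p$ be large and $3\le d\le p^{1/3}$. Then $\delta$-reliable detection requires
\[ n_+\ge c\,\min\Big(\frac s\gamma,\frac d{\log d}\Big)\log p. \]
\end{lowerthm}

\begin{lowerthm}\label{thm:edit}
Let $p$ be large, and let $t=\min(s,d)$ satisfy $2\le t\le p^{1/3}$. Then $\delta$-reliable detection requires $n_+\ge c\,t\log p/\log t$. This holds even if every entry that changes is promised to be an inserted or deleted edge.
\end{lowerthm}

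\noindent\emph{Proof sketch:} Let $\tau\le\gamma$. Delete an edge $(1,2)$ of weight $-\gamma$, and raise the two diagonal entries from $1$ to $1+\tau$. The change in this block is
\begin{equation}\label{eq:split}
\begin{pmatrix}\tau&\gamma\\ \gamma&\tau\end{pmatrix}=b_Bb_B^\top-b_Ab_A^\top,
\qquad
b_B=\sqrt{\frac{\gamma+\tau}2}\begin{pmatrix}1\\1\end{pmatrix},\quad
b_A=\sqrt{\frac g2}\begin{pmatrix}1\\-1\end{pmatrix}.
\end{equation}
Coupling $(X_1,X_2)$ through a vector $b$ to a sparse unit direction in the other coordinates lowers the marginal precision of $(X_1,X_2)$ by $bb^\top$. If $A$ carries the coupling $b_A$ and $B$ carries $b_B$, the two marginals agree. Finding a randomly placed coupling takes order $s\log d/|b|^2$ samples. This is $s\log d/g$ for $A$ and $s\log d/\gamma$ for $B$. If we omit the coupling in $A$, a discrepancy of size $g$ remains, and it takes order $g^{-2}\log d$ samples to find.

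The couplings have small entries, which $\N$ does not allow as edges. We therefore place them on the edges of a clique. In Theorem~\ref{thm:dense} the clique is known, and in Theorem~\ref{thm:sparse} it is hidden as well. In Theorem~\ref{thm:edit} a node leaves one hidden clique and joins another.

\subsection{Sufficient Conditions}

\begin{theorem}\label{thm:up}
Let $L=\log p\cdot\log(2/\delta)$. For all $p,d,\gamma,s,\tau$ and $\delta\in(0,1)$, each of the following suffices for $\delta$-reliable detection:
\begin{enumerate}
\item[(i)] $n_-\ge C(\gamma^{-2}+s/\gamma)L$;
\item[(ii)] $n_-\ge CL/g^2$ and $n_+\ge C\min(s,d)L/g$.
\end{enumerate}
\end{theorem}

Together with \eqref{eq:gns} and Theorem~\ref{thm:dense}, this gives our main result.

\begin{corollary}\label{cor}
Fix $\delta,\alpha\in(0,1)$. Let $\gamma\le1/100$, $d\ge p^\alpha$, $s\le d^{1/3}$, $\tau\in[0,\infty]$, and let $p$ be large in terms of $\delta$ and $\alpha$. The condition
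\[
n_-\ge\lambda\Big(\frac1{\gamma^2}+\frac s\gamma\Big)\log p
\qquad\text{or}\qquad
\Big(n_-\ge\lambda\frac{\log p}{g^2}\ \text{ and }\ n_+\ge\lambda\frac{s\log p}g\Big)
\]
is necessary for $\delta$-reliable detection when $\lambda=c\alpha$, and sufficient when $\lambda=C\log(2/\delta)$.
\end{corollary}

\subsection{Remarks, and comparison with structure learning bounds}

We fix $\delta$ and ignore constant factors.
\begin{enumerate}
\item \emph{The limit of goodness-of-fit reductions.} A tester who knows $A$ can simulate as many samples from it as desired. By Theorem~\ref{thm:up}(ii), goodness-of-fit testing with $\tau\le\gamma/2$ thus takes $O(\gamma^{-2}\log p)$ samples for all $s$ and $d$. So the method of \cite{GNS17} cannot improve the order of \eqref{eq:gns} with any ensemble that keeps the diagonal fixed. For the two-sample problem, in the range of Corollary~\ref{cor}, the larger dataset must exceed \eqref{eq:gns} by a factor $1+\gamma s$.

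\item \emph{The threshold $\tau=\gamma$.} In the same range, if the larger dataset is unlimited, the smaller needs $\min(g^{-2},\gamma^{-2}+s/\gamma)\log p$ samples. The coefficient of $\log p$ stays bounded as $s$ grows if and only if $\tau<\gamma$.

\item \emph{No gradual trade-off.} When $\sqrt{\gamma/s}\ll g\ll\gamma$, neither quadrant contains the other. Take $s=\gamma^{-3}$ and $g=\gamma^{3/2}$ with $\gamma$ small. In units of $\log p$, the pairs $(n_-,n_+)=(\gamma^{-4},\gamma^{-4})$ and $(\gamma^{-3},\gamma^{-4.5})$ suffice, but $(\gamma^{-3.9},\gamma^{-4.4})$ does not.

\item \emph{Small degrees.} Let $\tau=0$, $\gamma\le1/100$ and $3\le d\le p^{1/3}$, with $p$ large. If $s/\gamma\le d/\log d$, then \eqref{eq:gns}, Theorem~\ref{thm:sparse} and Theorem~\ref{thm:up}(ii) again determine the region up to constants. For larger $s$ and fixed $\gamma$, they determine $n_-$ up to a constant and $n_+$ up to a factor $\log d$.

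\item \emph{Structure learning.} For these $\gamma$ and $d$, learning the graph needs $\Omega(d\log p/\log d)$ samples \cite[Thm.~1]{WWR10}. Detection is therefore cheaper than learning when $\gamma^{-2}+s/\gamma\ll d/\log d$, and in this sense the folk theorem is true for Gaussian models. Once $s\ge\gamma d/\log d$, Theorem~\ref{thm:sparse} imposes the same $\Omega(d\log p/\log d)$ bound on the larger dataset.
\end{enumerate}

\section{Proofs}\label{sec:pf}

The class $\C$ is closed under exchanging $A$ and $B$, so we take $n_1=n_+$ and $n_2=n_-$. We first set up the tools shared by the lower bounds, then prove those bounds, and finally construct the detector.

\subsection{Lower Bounding Technique}

For laws $P,P'$ with densities relative to $R$, let
\[ \langle P,P'\rangle_R:=\E_R\Big[\frac{dP}{dR}\frac{dP'}{dR}\Big]. \]
This is bilinear in $(P,P')$ and multiplicative over product measures. We call $\langle P,P\rangle_R$ the second moment of $P$.

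\begin{lemma}[Le Cam]\label{lem:lecam}
Let $\mathbb M_0$ be a mixture of laws $\mathbb P_{A,A}$ with $A\in\N$, and let $\mathbb M_1$ be a mixture of laws $\mathbb P_{A,B}$ with $(A,B)\in\C$. If both have second moment at most $1+\eta$ relative to the same law $R$, then every detector has risk at least $1-\sqrt\eta$.
\end{lemma}
\begin{proof}
By Cauchy--Schwarz, each mixture is within total variation distance $\sqrt\eta/2$ of $R$. The risk is at least $1-d_{\rm TV}(\mathbb M_0,\mathbb M_1)$.
\end{proof}

Write $X=(x,y)$ with $x=(X_1,X_2)$. All our ensembles use matrices of the form
\begin{equation}\label{eq:form}
\begin{pmatrix}
D&b_1u_1^\top+b_2u_2^\top\\
u_1b_1^\top+u_2b_2^\top&I+\kappa_1u_1u_1^\top+\kappa_2u_2u_2^\top
\end{pmatrix},
\end{equation}
where $D$ is symmetric and $2\times2$, $b_r\in\R^2$, $\kappa_r\ge0$, and $u_1,u_2$ are orthonormal. Put
\[
c_r=\frac{b_r}{1+\kappa_r},\qquad
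\Omega=D-b_1c_1^\top-b_2c_2^\top,\qquad
\ell_r=4|c_r|^2+\tfrac12\log(1+\kappa_r).
\]

\begin{lemma}\label{lem:aff}
Suppose $\Omega\succeq I/2$ and $|c_1|^2+|c_2|^2\le1/8$. Then \eqref{eq:form} is positive definite. Let $P,P'$ be two such models with the same $D,b_r,\kappa_r$, and with directions $(u_1,u_2)$ and $(u_1',u_2')$. Suppose that $u_1,u_1'$ are both orthogonal to $u_2,u_2'$, and that $\rho_r:=u_r^\top u_r'\ge0$.
\begin{enumerate}
\item[(a)] If $R$ has precision matrix $\operatorname{diag}(\Omega,I)$, then $\log\langle P,P'\rangle_R\le\rho_1\ell_1+\rho_2\ell_2$.
\item[(b)] Suppose $u_1=u_1'$, and let $a\in\R^2$ satisfy $|a|^2\le1/4$ and $\Omega-aa^\top\succeq I/2$. Let $R$ be obtained from $P$ by replacing $(D,b_2,\kappa_2)$ with $(D-b_2c_2^\top+aa^\top,0,0)$. Then $\log\langle P,P'\rangle_R\le\rho_2\ell_2+4|a|^4$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\tilde y=y+\sum_r(c_r^\top x)u_r$. The quadratic form of \eqref{eq:form} equals
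\[ x^\top\Omega x+|\tilde y|^2+\sum_r\kappa_r(u_r^\top\tilde y)^2, \]
so it is positive definite. Under $P$ we have $x\sim N(0,\Omega^{-1})$. Given $x$, the variables $u_r^\top y$ are independent with laws $N(-c_r^\top x,1-\theta_r)$, where $\theta_r=\kappa_r/(1+\kappa_r)$. The remaining components of $y$ are independent standard normals.

We use two Gaussian integrals. First, let $f$ be the density of $N(\mu,1-\theta)$ relative to $N(0,1)$, and let $Z,Z'$ be jointly Gaussian standard normals with correlation $\rho\in[0,1]$. Tilting by $f(Z)$ gives $Z'$ the law $N(\rho\mu,1-\theta\rho^2)$. Integrating $f$ against this law,
\begin{equation}\label{eq:g1}
\E f(Z)f(Z')=\frac{\exp\big(\rho\mu^2/(1+\theta\rho)\big)}{\sqrt{1-\theta^2\rho^2}}\le(1-\theta)^{-\rho/2}e^{\rho\mu^2},
\end{equation}
since $1-\theta^2\rho^2\ge1-\theta\rho\ge(1-\theta)^\rho$. Second, let $x$ be a centred Gaussian with covariance $\Gamma\preceq2I$, and let $W\succeq0$ with $\tr W\le1/8$. The eigenvalues $z_i$ of $\Gamma W$ are non-negative and sum to at most $2\tr W\le1/4$. Hence
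\begin{equation}\label{eq:g2}
\E e^{x^\top Wx}=\prod_i(1-2z_i)^{-1/2}\le e^{2\sum_iz_i}\le e^{4\tr W}.
\end{equation}

(a) Given $x$, the ratio $dP/dR$ is a product of two factors of the form $f(u_r^\top y)$, and likewise for $P'$. Under $R$ the pairs $(u_r^\top y,u_r'^\top y)$, $r=1,2$, are independent of each other and of $x$. Apply \eqref{eq:g1} to each pair, and then \eqref{eq:g2} with $W=\sum_r\rho_rc_rc_r^\top$.

(b) Under $R$ the precision of $x$ is $\Omega+aa^\top$, and $u_1^\top y$ has the same conditional law as under $P$ and $P'$. Writing $\varphi_\Omega$ for the density of $N(0,\Omega^{-1})$, \eqref{eq:g1} gives
\[
\langle P,P'\rangle_R\le(1+\kappa_2)^{\rho_2/2}\int\frac{\varphi_\Omega(x)^2}{\varphi_{\Omega+aa^\top}(x)}\,e^{\rho_2(c_2^\top x)^2}\,dx .
\]
The fraction equals $(1-z^2)^{-1/2}\varphi_{\Omega-aa^\top}(x)$, where $z=a^\top\Omega^{-1}a\le2|a|^2\le1/2$. Now use $(1-z^2)^{-1/2}\le e^{z^2}$ and \eqref{eq:g2}.
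\end{proof}

\subsubsection{Random placement}

Let $\nu$ be large (it will be $d$ or $p$), and let $1\le m\le\nu^{1/3}$. Besides nodes $1$ and $2$, take $m$ disjoint blocks, each made of $N=\lceil\sqrt\nu\rceil$ disjoint pairs of nodes. This uses at most $3\nu^{5/6}\le\nu$ nodes. Unused nodes are isolated and have unit variance. An index $h\in\{1,\dots,N\}^m$ selects one pair from each block. We write $e_j^+,e_j^-$ for the coordinate vectors of the first and second node of the pair selected in block $j$.

Let $O(h,h')$ be the number of blocks in which $h$ and $h'$ agree. Suppose that laws $\mathbb P_h$ of the data satisfy
\[ \log\langle\mathbb P_h,\mathbb P_{h'}\rangle_R\le\zeta_0+\zeta\,O(h,h'),\qquad \zeta\le\tfrac1{12}\log\nu. \]
For independent uniform $h,h'$, the overlap is $\mathrm{Binomial}(m,1/N)$. So the uniform mixture $\mathbb M$ of the $\mathbb P_h$ satisfies
\begin{equation}\label{eq:mix}
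\langle\mathbb M,\mathbb M\rangle_R\le e^{\zeta_0}(1+e^\zeta/N)^m\le\exp\big(\zeta_0+\nu^{-1/12}\big).
\end{equation}

\subsubsection{The basic ensemble}\label{sec:ens}

Assume $\tau\le\gamma\le1/100$. Let $1\le k\le m$ with $4k+3\le s$. Let $K$ be a union of pairs that includes the selected ones. In \eqref{eq:form} take
\[
u_1=\frac{\mathbf 1_K}{\sqrt{|K|}},\quad\kappa_1=\frac{|K|}8,\quad b_1=\frac{\sqrt{|K|}}8\binom11,\qquad
u_2=\frac1{\sqrt{2k}}\sum_{j\le k}(e_j^+-e_j^-),\quad\kappa_2=0.
\]
Call the result $\Theta_h(D,b_2)$. Within each pair $u_1$ is symmetric and $u_2$ is antisymmetric, so the orthogonality required by Lemma~\ref{lem:aff} holds for all $h,h'$. With $b_A,b_B$ as in \eqref{eq:split}, define
\[
D_A=\begin{pmatrix}1&-\gamma\\-\gamma&1\end{pmatrix},\quad D_B=(1+\tau)I,\qquad
A_h=\Theta_h(D_A,b_A),\quad B_h=\Theta_h(D_B,b_B).
\]

By \eqref{eq:split}, $D_A-b_Ab_A^\top=D_B-b_Bb_B^\top=:D_0$. Thus $A_h$ and $B_h$ have the same $\Omega=D_0-b_1c_1^\top$. Moreover
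\[
|b_A|^2=g,\qquad|b_B|^2\le2\gamma,\qquad|c_1|^2=\frac{\kappa_1}{4(1+\kappa_1)^2}\le\frac1{16},\qquad\|b_1c_1^\top\|\le\frac14 .
\]
So $|c_1|^2+|c_2|^2\le1/8$ and $\Omega-b_Ab_A^\top\succeq(\frac34-3\gamma)I\succeq I/2$. Lemma~\ref{lem:aff} applies, with $\ell_2=4g$ for $A_h$ and $\ell_2\le8\gamma$ for $B_h$.

Next we check the edges. Those within $K$ have strength $1/9$. Those between $\{1,2\}$ and $K$ have weight at least $\frac18-\sqrt{\gamma/2}>\frac1{20}$. All diagonal entries are at most $9/8$, so these edges have strength above $\gamma$. The edge $(1,2)$ has strength $\gamma$ in $A_h$ and is absent in $B_h$. The matrices differ in at most $4k+3$ entries on or above the diagonal, and the degrees are at most $|K|+1$. Hence $(A_h,B_h)\in\C$ whenever $|K|+1\le d$. The same checks apply to the pair $(\Theta_h(D_A,0),B_h)$.

\subsection{Proof of Theorem \ref{thm:dense}}

If $s<7$, the first alternative follows from \eqref{eq:gns}. So let $s\ge7$. The class of changes grows with $\tau$, and $g=0$ for all $\tau\ge\gamma$, so we may assume $\tau\le\gamma$.

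Take $\nu=d$ and $m=k=\lfloor(s-3)/4\rfloor\ge s/10$. Let $K$ consist of \emph{all} the nodes in the blocks. Then $|K|+1\le d$, the vector $u_1$ does not depend on $h$, and $\rho_2=O(h,h')/k$. Let $c\le1/1440$, and suppose that $\gamma n_2\le cs\log d$. We show that the risk tends to $1$ as $d\to\infty$, uniformly in the other parameters, in each of two cases.

\medskip\noindent\emph{Case 1: $gn_1\le cs\log d$.} Let $\mathbb M_0$ and $\mathbb M_1$ be the uniform mixtures of $\mathbb P_{A_h,A_h}$ and of $\mathbb P_{A_h,B_h}$. As the reference law, draw all samples from $\Theta_h(D_0,0)$, which does not depend on $h$. By Lemma~\ref{lem:aff}(b) with $a=0$, both families satisfy the hypothesis of \eqref{eq:mix} with $\zeta_0=0$ and
\[ \zeta=\frac{4gn_1+8\gamma n_2}k\le120c\log d\le\tfrac1{12}\log d. \]
Both second moments tend to $1$, and Lemma~\ref{lem:lecam} applies.

\medskip\noindent\emph{Case 2: $g^2n_2\le c\log d$.} Let $A=\Theta_h(D_A,0)$, which does not depend on $h$. Since $D_A=D_B-b_Bb_B^\top+b_Ab_A^\top$, Lemma~\ref{lem:aff}(b) with $a=b_A$ gives
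\[ \log\langle B_h,B_{h'}\rangle_A\le4g^2+8\gamma\,O(h,h')/k. \]
Apply \eqref{eq:mix} with $\zeta_0=4g^2n_2\le\frac1{12}\log d$ and $\zeta=8\gamma n_2/k$. Whatever $n_1$ is, the mixture of the $\mathbb P_{A,B_h}$ has second moment at most $e\,d^{1/12}$ relative to $\mathbb P_{A,A}$.

The construction occupies at most $3d^{5/6}$ nodes, so there is room for $r\ge d^{1/6}/4$ disjoint copies. Under the null, every copy is $A$ in both datasets. Under the alternative, one uniformly chosen copy becomes $B_h$ in the second dataset, with $h$ uniform. The likelihood ratios of different copies are independent under the null and have mean $1$. So the second moment of the alternative relative to the null is at most $1+e\,d^{1/12}/r\to1$. Lemma~\ref{lem:lecam} applies with $R=\mathbb M_0$.

\medskip Thus reliable detection with $\gamma n_2\le cs\log d$ requires both $gn_1>cs\log d$ and $g^2n_2>c\log d$. \hfill$\Box$

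\subsection{Proof of Theorem \ref{thm:sparse}}\label{sec:hidden}

Again \eqref{eq:gns} covers $s<7$, and it is enough to treat $\tau=0$. Take $\nu=p$, $m=\lfloor(d-1)/2\rfloor$ and $k=\min(m,\lfloor(s-3)/4\rfloor)$. Now let $K$ be the union of the $m$ \emph{selected} pairs. Then $|K|+1\le d$, $\rho_1=O(h,h')/m$ and $\rho_2\le O(h,h')/k$.

Use the mixtures of $\mathbb P_{A_h,A_h}$ and $\mathbb P_{A_h,B_h}$, and as the reference law draw all samples from $\operatorname{diag}(\Omega,I)$. We have $\ell_1\le\frac14+\frac12\log(1+m/4)$. By Lemma~\ref{lem:aff}(a), we may take $\zeta_0=0$ and
\[
\zeta=(n_1+n_2)\Big(\frac{\ell_1}m+\frac{8\gamma}k\Big)\le Cn_1\Big(\frac{\log d}d+\frac\gamma s\Big).
\]
If the stated bound fails with $c$ small enough, then $\zeta\le\frac1{12}\log p$. By \eqref{eq:mix} and Lemma~\ref{lem:lecam}, the risk tends to $1$ as $p\to\infty$. \hfill$\Box$

\medskip\noindent\emph{Remark:} Suppose that all pairs with equal graphs count as unchanged, as in \cite{GNS17}. Then, under the assumptions of Theorem~\ref{thm:sparse}, one needs $n_+\ge cd\log p/\log d$ even if the matrices are promised to differ in a single edge weight.

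To see this, keep $K$ as above. The matrices $\Theta_h(D,0)$ for $D=D_A$ and $D=I$ differ only by the edge $(1,2)$. Their references in Lemma~\ref{lem:aff}(a) are $\operatorname{diag}(D-b_1c_1^\top,I)$. These also differ in one weight. But both have $(1,2)$ as their only edge, with strength at least $\kappa_1/(8+8\kappa_1)\ge1/40$, so they form a null pair. Now apply \eqref{eq:mix} with $\zeta=(n_1+n_2)\ell_1/m$.

\subsection{Proof of Theorem \ref{thm:edit}}

Take $\nu=p$ and $m=\lfloor t/2\rfloor$. In \eqref{eq:form} let
\[
D=I,\qquad\kappa_1=\kappa_2=\frac m8,\qquad u_1=\frac1{\sqrt m}\sum_je_j^+,\qquad u_2=\frac1{\sqrt m}\sum_je_j^- .
\]
With $b=\frac{\sqrt m}8(1,0)^\top$, let $A_h$ have $(b_1,b_2)=(b,0)$ and let $B_h$ have $(b_1,b_2)=(0,b)$.

Both graphs contain the same two cliques on $m$ nodes. Node $1$ is joined to the first clique in $A_h$ and to the second in $B_h$. All strengths are at least $1/9$ and all degrees are at most $m$. The change consists of $m$ deletions and $m$ insertions and nothing else.

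The two models have the same $\Omega\succeq\frac78I$, and in both $|c_1|^2+|c_2|^2\le1/32$ and $\rho_1=\rho_2=O(h,h')/m$. By Lemma~\ref{lem:aff}(a), we may take
\[ \zeta=(n_1+n_2)\,\frac{\frac18+\log(1+m/8)}m\le Cn_1\frac{\log t}t \]
for both $\mathbb P_{A_h,A_h}$ and $\mathbb P_{A_h,B_h}$. We conclude as in \S\ref{sec:hidden}. \hfill$\Box$

\subsection{Proof of Theorem \ref{thm:up}}

The detector uses the larger dataset to learn one vector $v_i$ for each node. It then compares the variances of the two datasets on the planes $\operatorname{span}(v_i,v_j)$. We construct a detector whose two error probabilities are each below $1/4$. A majority vote over $C\log(2/\delta)$ independent repetitions then gives risk below $\delta$. Throughout, $A$ is the model of the larger dataset and $\Sigma=A^{-1}$.

\subsubsection{Comparing variances}

We use the following standard fact \cite[Thm.~4.6.1]{Ver18}, combined with a union bound. Fix $F$ subspaces of dimension at most $m$, and $\varepsilon\in(0,1)$. The empirical covariance $\widehat\Sigma$ of $C\varepsilon^{-2}(m+\log F)$ samples from $N(0,\Sigma)$ satisfies, with probability at least $0.995$,
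\begin{equation}\label{eq:cov}
|v^\top(\widehat\Sigma-\Sigma)v|\le\varepsilon\|v\|_\Sigma^2\quad\text{for every $v$ in each of the subspaces.}
\end{equation}

For $\eta\in(0,1]$, the \emph{$\eta$-comparison} on such a family uses $C\eta^{-2}(m+\log F)$ fresh samples from each dataset. It declares a change if, for some $v\ne0$ in one of the subspaces, one empirical variance of $v^\top X$ exceeds the other by a factor above $1+\eta/3$.

By \eqref{eq:cov} with $\varepsilon=\eta/10$, with probability at least $0.99$ all the empirical ratios are within a factor $1+2\eta/9$ of the true ones. On this event no change is declared if $A=B$. Since $(1+\eta/3)(1+2\eta/9)<1+\eta$, a change is declared if the true variances of some such $v^\top X$ differ by a factor of at least $1+\eta$.

\subsubsection{Learning the vectors}

Ideally $v_i$ would be $Ae_i$, the solution of $\Sigma v=e_i$. This vector may be dense, so we ask only that the equation hold approximately on the nodes touched by the change. For a set $S$ of nodes, define the seminorm
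\[ |z|_S:=\sup_{0\ne u\in\R^S}\frac{|u^\top z|}{\|u\|_\Sigma}=\big|\Sigma_{SS}^{-1/2}z_S\big| . \]

\begin{lemma}\label{lem:learn}
Let $1\le m\le p$ and $\varepsilon\in(0,1)$. There is a procedure that computes $v_1,\dots,v_p$ from $C\varepsilon^{-2}m\log p$ samples of $N(0,\Sigma)$, with the following guarantee. For every $\Sigma=A^{-1}\succ0$, every fixed $i$ and every fixed $S$ with $|S|\le m$, with probability at least $0.95$,
\begin{equation}\label{eq:proxy}
\|v_i\|_\Sigma\le20\sqrt{A_{ii}}\qquad\text{and}\qquad|\Sigma v_i-e_i|_S\le\varepsilon\sqrt{A_{ii}} .
\end{equation}
\end{lemma}

The procedure is not told $S$. The lemma is proved in the appendix.

Alternatively, the degree bound gives \eqref{eq:proxy} for all $S$ from $C\varepsilon^{-2}d\log p$ samples. Let $v_i$ minimise $v^\top\widehat\Sigma v-2e_i^\top v$ over vectors with at most $d+1$ non-zero entries, and put $w=v_i-Ae_i$. Suppose \eqref{eq:cov} holds with $\varepsilon/4$ on all coordinate subspaces of dimension $\min(2d+2,p)$. Since $Ae_i$ is feasible,
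\[
\tfrac12\|w\|_\Sigma^2\le w^\top\widehat\Sigma w\le2w^\top(\Sigma-\widehat\Sigma)Ae_i\le\tfrac\varepsilon2\|w\|_\Sigma\sqrt{A_{ii}} .
\]
So $\|w\|_\Sigma\le\varepsilon\sqrt{A_{ii}}$, and \eqref{eq:proxy} follows because $|\Sigma w|_S\le\|w\|_\Sigma$.

\subsubsection{The effect of a change on variances}

Fix $(A,B)\in\C$ and let $\Delta=B-A$. Let $S$ index the non-zero rows of $\Delta$, so $|S|\le m:=\min(2s,p)$. Let $(i,j)$ be an edge of exactly one of the graphs, and assume \eqref{eq:proxy} for $i$ and $j$. This has probability at least $0.9$. Rescaling the coordinates, and the vectors $v_i$ accordingly, preserves the hypotheses and the variance ratios on $\operatorname{span}(v_i,v_j)$. So in the analysis we may assume that $A$ has unit diagonal.

Put
\[
M=\Sigma_{SS}^{1/2}\Delta_{SS}\Sigma_{SS}^{1/2},\qquad r(v)=\Sigma_{SS}^{-1/2}(\Sigma v)_S,\qquad a(f)=\Sigma_{SS}^{-1/2}f_S .
\]
The density ratio of the two models depends only on $X_S$. Hence they have the same conditional law given $X_S$. Also, $\xi=\Sigma_{SS}^{-1/2}X_S$ has precision matrix $I$ under $A$ and $I+M\succ0$ under $B$. Since $\E[v^\top X\mid X_S]=r(v)^\top\xi$,
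\begin{equation}\label{eq:shift}
\operatorname{Var}_B(v^\top X)-\operatorname{Var}_A(v^\top X)=r(v)^\top\big((I+M)^{-1}-I\big)r(v).
\end{equation}
From the definitions and \eqref{eq:proxy}, for $l\in\{i,j\}$,
\begin{equation}\label{eq:facts}
a(f)^\top Ma(f')=f^\top\Delta f',\qquad|a(e_l)|\le1,\qquad|r(v_l)-a(e_l)|\le\varepsilon .
\end{equation}
The middle bound holds because $\Sigma_{SS}^{-1}\preceq A_{SS}$.

\subsubsection{Finishing up}

\emph{Condition (ii).} Here $\tau<\gamma$. Learn the $v_i$ with $\varepsilon^2=g/8$, by whichever of the two methods is cheaper. This takes $C\min(s,d)\log p/g$ samples of the larger dataset. Then run the $(g/3200)$-comparison on the $\binom p2$ planes. This takes $Cg^{-2}\log p$ samples of each dataset.

We claim that some $f=f_ie_i+f_je_j$ with $|f_i|,|f_j|\le\sqrt2$ satisfies $f^\top\Delta f\le-2g$.
\begin{itemize}
\item If the edge is in $G(A)$, take $f=e_i+\operatorname{sgn}(A_{ij})e_j$. Then $f^\top Af\ge2+2\gamma$ and $f^\top Bf\le2+2\tau$.
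\item If it is in $G(B)$, take $f=B_{ii}^{-1/2}e_i-\operatorname{sgn}(B_{ij})B_{jj}^{-1/2}e_j$. Then $f^\top Bf\le2-2\gamma$ and $f^\top Af\ge2/(1+\tau)\ge2-2\tau$.
\end{itemize}
Let $v=f_iv_i+f_jv_j$, $r=r(v)$ and $a=a(f)$. As $I+M\succ0$,
\[ r^\top(I+M)^{-1}r\ge2r^\top a-a^\top(I+M)a=|r|^2-|r-a|^2-f^\top\Delta f. \]
By \eqref{eq:shift} and \eqref{eq:facts}, the variance of $v^\top X$ is larger under $B$ by at least $2g-8\varepsilon^2=g$. Note that this holds however large $M$ is. The variance under $A$ is at most $(2\sqrt2\cdot20)^2=3200$, so the comparison detects the change. The two error probabilities are at most $0.01$ and $0.11$.

\medskip\noindent\emph{Condition (i).} Let $\varepsilon=\sqrt\gamma/10$, and learn the $v_i$ by Lemma~\ref{lem:learn}. Run the $\varepsilon$-comparison on all coordinate subspaces of dimension $m$, and the $(\gamma/1600)$-comparison on the planes. Declare a change if either does. This takes $C(s/\gamma+\gamma^{-2})\log p$ samples of each dataset.

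If $\|M\|>\varepsilon$, an eigenvector of $M$ gives a vector in $\R^S$ whose two variances differ by a factor of at least $1+\varepsilon$. The first comparison detects this.

Otherwise \eqref{eq:facts} gives $|\Delta_{ii}|,|\Delta_{jj}|\le\varepsilon\le0.1$, and so $|\Delta_{ij}|\ge0.9\gamma$. Write
\[ H=(I+M)^{-1}-I=-M+M^2(I+M)^{-1}. \]
By \eqref{eq:facts},
\[
\big|r(v_i)^\top Hr(v_j)+\Delta_{ij}\big|\le\varepsilon(2\varepsilon+\varepsilon^2)+\frac{(1+\varepsilon)^2\varepsilon^2}{1-\varepsilon}\le4\varepsilon^2=\frac\gamma{25}.
\]
Thus $|r(v_i)^\top Hr(v_j)|\ge\gamma/2$. By polarisation and \eqref{eq:shift}, for one of the vectors $v=v_i\pm v_j$ the two variances differ by at least $\gamma$. The variance under $A$ is at most $1600$, so the second comparison detects the change. The two error probabilities are at most $0.02$ and $0.12$. \hfill$\Box$

\section{Discussion}

In the range of Corollary~\ref{cor}, a large reference dataset can bear the whole cost of the size of a change, provided that the conditional variances move by a factor less than $1+\gamma$. Some questions remain.
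\begin{enumerate}
\item For changes made only of insertions and deletions, with $\gamma$ fixed, Theorems~\ref{thm:edit} and~\ref{thm:up} differ by a factor $\log\min(s,d)$ in $n_+$. We have not determined the exact rate there, nor for general changes when $s/\gamma>d/\log d$ and $s>d^{1/3}$.
\item The detector searches over sets of $2s$ or $d+1$ nodes. Can the same region be attained in polynomial time without a bound on the condition number?
\end{enumerate}

\appendix
\section{Proof of Lemma \ref{lem:learn}}

We build a smooth norm that dominates all the seminorms $|\cdot|_S$. We then run an online algorithm that keeps the accumulated error in $\Sigma v=e_i$ small in this norm.

\medskip\noindent\emph{a) The norm.} Use $Cm\log p$ samples to form $\widehat\Sigma$. By \eqref{eq:cov}, with probability at least $0.99$ we have $\frac12\Sigma_{JJ}\preceq\widehat\Sigma_{JJ}\preceq2\Sigma_{JJ}$ for all sets $J$ of size $m$. We condition on such a $\widehat\Sigma$.

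For each $J$, take a $\frac12$-net of at most $5^m$ points on the unit sphere of $(\R^J,\|\cdot\|_{\widehat\Sigma})$. Let $U$ be the union of these nets. Then $|U|\le(5p)^m$, and $\|u\|_\Sigma\le\sqrt2$ for $u\in U$. Let $q$ be the least even integer with $q\ge m\log(5p)$, and define
\[
\Phi(z)=\Big(\frac1{|U|}\sum_{u\in U}(u^\top z)^q\Big)^{1/q},\qquad\Psi=\tfrac12\Phi^2 .
\]
By the net property, for $|S|\le m$,
\begin{equation}\label{eq:dom}
|z|_S\le2\sqrt2\max_{u\in U}|u^\top z|\le2\sqrt2\,|U|^{1/q}\,\Phi(z)\le8\Phi(z).
\end{equation}
The function $\Psi$ is convex and differentiable, with $\nabla\Psi(0)=0$ and otherwise
\[
\nabla\Psi(z)=\Phi(z)^{2-q}\frac1{|U|}\sum_{u\in U}(u^\top z)^{q-1}u .
\]
By Jensen's inequality, the average of $|u^\top z|^l$ over $U$ is at most $\Phi(z)^l$ for $0\le l\le q$. In particular $\|\nabla\Psi(z)\|_\Sigma\le\sqrt2\,\Phi(z)$.

\medskip\noindent\emph{b) The algorithm.} Take fresh samples $X^{(1)},\dots,X^{(T)}$, the same for every $i$. Set $z_0=0$, and for $t=1,\dots,T$ set
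\[
y_t=z_{t-1}+e_i,\qquad w_t=\frac{\nabla\Psi(y_t)}{32q},\qquad z_t=y_t-X^{(t)}X^{(t)\top}w_t .
\]
The output is $v_i=\frac1T\sum_tw_t$.

\medskip\noindent\emph{c) One step.} Let $\E_t$ denote expectation given the samples before $X^{(t)}$, which determine $y=y_t$ and $w=w_t$. We claim that
\begin{equation}\label{eq:step}
\E_t\Psi(z_t)\le\Psi(y)-16q\|w\|_\Sigma^2 .
\end{equation}
This is trivial if $y=0$. Otherwise write $\Phi=\Phi(y)>0$, $\sigma=2\sqrt2\|w\|_\Sigma$ and $Z_u=(u^\top X^{(t)})(w^\top X^{(t)})$. The bound on $\nabla\Psi$ gives $q\sigma\le\Phi/8$. We have $\E_tZ_u=u^\top\Sigma w$, and by Cauchy--Schwarz,
\[ \E_t|Z_u|^l\le(2l-1)!!\,\big(\|u\|_\Sigma\|w\|_\Sigma\big)^l\le l!\,\sigma^l . \]
Expand $(u^\top y-Z_u)^q$, use $\binom ql\,l!\le q^l$, and average over $U$:
\begin{align*}
\E_t\Phi(z_t)^q&\le\Phi^q-q\Phi^{q-2}\,\nabla\Psi(y)^\top\Sigma w+\sum_{l=2}^q(q\sigma)^l\Phi^{q-l}\\
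&\le\Phi^q-32q^2\|w\|_\Sigma^2\Phi^{q-2}+2q^2\sigma^2\Phi^{q-2}\\
&=\Phi^q\big(1-16q^2\|w\|_\Sigma^2/\Phi^2\big).
\end{align*}
Jensen's inequality and $(1-x)^{2/q}\le1-2x/q$ now give $\E_t\Phi(z_t)^2\le\Phi^2-32q\|w\|_\Sigma^2$, which is \eqref{eq:step}.

By convexity, $\Psi(y)\le\Psi(z_{t-1})+\nabla\Psi(y)^\top e_i=\Psi(z_{t-1})+32q\,w^\top e_i$. Also
\[ w^\top e_i\le\|w\|_\Sigma\sqrt{A_{ii}}\le\tfrac14\|w\|_\Sigma^2+A_{ii}. \]
Combining these with \eqref{eq:step},
\[ \E_t\Psi(z_t)\le\Psi(z_{t-1})+32qA_{ii}-8q\|w_t\|_\Sigma^2 . \]

\medskip\noindent\emph{d) Conclusion.} Summing over $t$ and using $\Psi\ge0$,
\begin{equation}\label{eq:sum}
\E\,\Phi(z_T)^2\le64qTA_{ii},\qquad\sum_t\E\|w_t\|_\Sigma^2\le4TA_{ii}.
\end{equation}
By convexity $\E\|v_i\|_\Sigma^2\le4A_{ii}$. By Markov's inequality, the first part of \eqref{eq:proxy} fails with probability at most $0.01$.

For the second part, write
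\[ T(e_i-\Sigma v_i)=z_T+Y,\qquad Y=\sum_t\big(X^{(t)}X^{(t)\top}-\Sigma\big)w_t . \]
If $(u_l)$ is a $\Sigma$-orthonormal basis of $\R^S$, then $|Y|_S^2=\sum_l(u_l^\top Y)^2$. Each $u_l^\top Y$ is a sum of martingale differences with conditional variances at most $2\|w_t\|_\Sigma^2$. So \eqref{eq:sum} gives $\E|Y|_S^2\le8mTA_{ii}$. Together with \eqref{eq:dom} and \eqref{eq:sum},
\[ \E|\Sigma v_i-e_i|_S^2\le\frac{2\cdot64^2q+16m}{T}A_{ii}\le\frac{Cm\log p}TA_{ii}. \]
Take $T$ to be a large enough multiple of $\varepsilon^{-2}m\log p$. Then the second part of \eqref{eq:proxy} also fails with probability at most $0.01$. Including step a), the total failure probability is at most $0.03$. \hfill$\Box$

\end{document}
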